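# Gaussian Two-way Relay Channel with Private Information for the Relay: A Quarter-Bit Gap and the High-SNR Capacity Region of the Two-Phase Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sources exchange messages through a relay over Gaussian links, and each also sends a private message to the relay. For the protocol with one multiple access channel (MAC) phase and one broadcast channel (BC) phase of equal length, Ho, Gowda and Sun gave an outer bound and a scheme that comes within half a bit of it in each of the four rates. We reduce this gap to a quarter of a bit for all channel parameters, and show that no smaller universal constant is possible with their outer bound. We also prove a new outer bound, which determines the capacity region of the protocol up to a gap that vanishes as the smaller source power grows. The convergence is uniform in the other three link strengths. The converse rests on an entropy power inequality that splits the signal space of an arbitrary code into two subspaces, which play the roles of the two time slots of our scheme.

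## I. Introduction

In two-way relaying, sources $\mathsf S_1$ and $\mathsf S_2$ use a relay to reach each other. Lattice codes allow the relay to decode only a combination of the two messages [2]. Nam, Chung and Lee [3] extended this approach to unequal powers. Their scheme is within half a bit of the cut-set bound, and its gap vanishes at high SNR. A gap of 0.2658 bit is reported in [4]. In these works the relay needs no information for itself.

Ho, Gowda and Sun [1] added a private message from each source to the relay. They time share a MAC code with a lattice code used at equal powers, and handle unequal exchange rates by relabeling bits. Their main theorem places this scheme within half a bit of an outer bound $\overline{\mathcal C}$, and hence of the capacity region. Private messages for a relay have since been studied in deterministic networks [5], but we know of no improvement to the theorem of [1].

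In this paper, we strengthen that theorem in two ways for the same protocol. Let $P_1\le P_2$ be the source powers.

- For all channel parameters, the gap to $\overline{\mathcal C}$ is at most $1/4$ bit per message. No scheme attains a smaller constant for all channels.
- For large $P_1$, we determine the four-dimensional capacity region to within $O(1/\log\log P_1)$ bit, uniformly in $P_2$ and in both downlinks. In contrast to the conventional two-way relay channel, the region does not approach $\overline{\mathcal C}$.

The loss has a simple cause. The sum of two independent signals has more entropy than either one, and the excess interferes with the private messages. For discrete variables of large entropy, a half-bit gain of this kind was proved by Tao [6] and, without identical distributions, by Wang [7]. Our converse needs a version for noisy observations in arbitrarily high dimension, and it must also locate the subspace in which the gain occurs.

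The idea that limited entropy growth forces subspace structure at most scales is due to Hochman [8], who works in fixed dimension. We obtain dimension-free estimates by projecting score functions, in the spirit of [9], and by letting a posterior covariance steer the added noise, in the spirit of stochastic localization [10]. Our coding scheme combines the lattice codes of [3] with the superposition, time sharing and bit relabeling of [1].

*Notations:* We write $C(x)=\frac12\log(1+x)$, with logarithms to base two. Always $\{i,j\}=\{1,2\}$. The tuple $(\mathbf r-\gamma)^+$ is obtained by subtracting $\gamma$ from each entry of $\mathbf r$ and replacing negative entries by zero. The positive semidefinite order is $\preceq$, and $\Pi_F$ is the orthogonal projection onto $F$. For large $P_1$ we set
$$\eta=1/\log\log P_1 .$$
"Large" means larger than an absolute constant, and all constants in $O(\cdot)$ are absolute.

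## II. System Model

Source $\mathsf S_i$ has a message $W_{ij}$ for $\mathsf S_j$ and a message $W_{i\mathrm r}$ for the relay. The four messages are independent and uniform, with rates $\mathbf r=(R_{12},R_{21},R_{1\mathrm r},R_{2\mathrm r})\in\mathbb R_+^4$.

### A. Two-Phase Protocol

We use the protocol of [1]. In the MAC phase, $\mathsf S_i$ maps its two messages, possibly at random, to $X_i\in\mathbb R^n$ with $\|X_i\|^2\le nP_i$, where $P_1\le P_2$. The sources have no feedback. The relay observes
$$Y=X_1+X_2+Z$$
and decodes $W_{1\mathrm r}$ and $W_{2\mathrm r}$.

In the BC phase, the relay maps $Y$ to $X_{\mathrm r}\in\mathbb R^n$ with $\|X_{\mathrm r}\|^2\le n$. Source $\mathsf S_i$ decodes $W_{ji}$ from $\sqrt{P_{\mathrm ri}}X_{\mathrm r}+Z_i'$ and its own messages. The noises $Z,Z_1',Z_2'$ are independent standard Gaussian vectors. The capacity region $\mathcal C$ is the closure of the set of tuples for which the average error probability can be made to vanish.

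### B. An Outer Bound for the Capacity Region

Put $c_i=C(P_i)$, $c=C(P_1+P_2)$, and
$$u_i=R_{i\mathrm r}+R_{ij},\qquad v_i=R_{1\mathrm r}+R_{2\mathrm r}+R_{ij}.$$
By [1, Theorem 1], $\mathcal C\subseteq\overline{\mathcal C}$, where $\overline{\mathcal C}$ is defined by $u_i\le c_i$, $v_i\le c$ and
$$R_{12}\le C(P_{\mathrm r2}),\qquad R_{21}\le C(P_{\mathrm r1}).\tag{1}$$

An *allocation* consists of a fraction $\beta\in[0,1]$, weights $\sigma_1,\sigma_2>0$ with $\sigma_1+\sigma_2=1$, and powers $p_i,q_i\ge0$ with $\beta p_i+(1-\beta)q_i\le P_i$. Given an allocation, let
$$a_i=C(p_1+p_2)+\tfrac12\log\sigma_i .$$
For real $\epsilon$, let $\mathcal A(\epsilon)$ be the set of tuples that satisfy (1) and, for some allocation and both values of $i$,
$$u_i\le\beta\min\{C(p_i),a_i\}+(1-\beta)C(q_i)+\epsilon,\tag{2a}$$
$$v_i\le\beta a_i+(1-\beta)C(q_1+q_2)+\epsilon,\tag{2b}$$
$$\min\{R_{12},R_{21}\}\le\beta c_1+\epsilon.\tag{2c}$$

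**Theorem 1.** There is an absolute constant $\kappa_1$ such that $\mathcal C\subseteq\mathcal A(\kappa_1\eta)$ for all large $P_1$, all $P_2\ge P_1$ and all $P_{\mathrm r1},P_{\mathrm r2}$.

*Proof:* Appendix A gives the argument. ∎

One consequence has a closed form. With $H_2$ the binary entropy, define
$$S_\alpha(x,y)=\max_{0\le\lambda\le1}\Big\{\lambda x+(1-\lambda)y+\frac\alpha2H_2(\lambda)\Big\}.$$
For $\alpha>0$ this equals $\frac\alpha2\log(2^{2x/\alpha}+2^{2y/\alpha})$.

**Corollary 1.** Let $P_1$ be large, $\mathbf r\in\mathcal C$ and $\alpha=\min\{R_{12},R_{21}\}/c_1$. Then
$$R_{1\mathrm r}+R_{2\mathrm r}+S_\alpha(R_{12},R_{21})\le c+O(\eta).\tag{3}$$

*Proof:* By concavity of $C$, (2b) gives $v_i\le c+\frac\beta2\log\sigma_i+O(\eta)$. Average these two bounds with weights $\lambda$ and $1-\lambda$, and use $\lambda\log\sigma_1+(1-\lambda)\log\sigma_2\le-H_2(\lambda)$. Since $\beta\ge\alpha-O(\eta)$ by (2c), the claim follows. ∎

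*Remark 1:* The corresponding constraint of $\overline{\mathcal C}$ has $\max\{R_{12},R_{21}\}$ in place of $S_\alpha$. For equal exchange rates, (3) is therefore stronger by $\alpha/2-O(\eta)$ bit.

## III. Coding Schemes for the Two-Phase Protocol

Since $\mathcal C$ is closed, we suppress arbitrarily small back-offs in rates and powers.

### A. Conventional MAC Scheme

If the relay decodes all four messages, it achieves every tuple satisfying (1), $u_i\le c_i$ and $u_1+u_2\le c$ [1, Theorem 2]. This covers all tuples of $\overline{\mathcal C}$ with $\min\{R_{12},R_{21}\}=0$, because then $u_1+u_2=\max\{v_1,v_2\}$.

### B. Unequal-Power Lattice Scheme with Bit Relabeling

#### 1) The Lattice Slot

Fix an allocation with $p_1,p_2>0$, and put
$$Q=\min_i\frac{p_i}{\sigma_i},\qquad \ell_i=C(Q)+\tfrac12\log\sigma_i,\qquad \rho_i=C\Big(\frac{p_i-\sigma_iQ}{1+Q}\Big).$$
Assume $\ell_1,\ell_2>0$.

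We use the following result of [3, Section IV]. With dithered nested lattice codes of powers $Q_1,Q_2$ and rates approaching $\frac12\log\big(\frac{Q_i}{Q_1+Q_2}+Q_i\big)>0$, the relay can reliably decode a function of the two messages that is one-to-one in each message when the other is fixed. We take $Q_i=\sigma_iQ$, so these rates are $\ell_1,\ell_2$.

At most one source has power left over. It superposes a random spherical codeword of power $p_i-Q_i$, which the relay decodes first and subtracts.

To find the rate of this codeword, note that the shaping lattices in [3] are Rogers-good. Each lattice signal is thus uniform on a subset of relative volume $e^{-o(n)}$ of a ball of squared radius $n(Q_i+o(1))$. The two signals are independent, so their inner product is $o(n)$ in probability. Interference and noise together therefore have empirical power at most $1+Q+o(1)$ with high probability. Under nearest-neighbor decoding only this power matters, and the rate $\rho_i$ is achieved [11].

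Write $g_i=\ell_i+\rho_i$. Then
$$\ell_i+\rho_1+\rho_2=a_i,\qquad g_i=\min\{\tfrac12\log(\sigma_i+p_i),\,a_i\}.\tag{4}$$
The first identity holds because $\rho_1+\rho_2=C(p_1+p_2)-C(Q)$. For the second, if $Q_i=p_i$ then $g_i=\ell_i=\frac12\log(\sigma_i+p_i)\le a_i$. Otherwise $\rho_j=0$, so $g_i=a_i$, and $\sigma_i(p_1+p_2)<p_i$ shows that $a_i$ is the smaller term.

#### 2) Arbitrary Exchange Rates

**Theorem 2.** Take an allocation with $p_i>0$ and $\ell_i>0$ for both $i$. Suppose that $\mathbf r$ satisfies (1) and
$$u_i\le\beta g_i+(1-\beta)C(q_i),\qquad v_i\le\beta a_i+(1-\beta)C(q_1+q_2).\tag{5}$$
Suppose also that $\beta=1$, or $R_{12}\le\beta\ell_1$, or $R_{21}\le\beta\ell_2$. Then $\mathbf r\in\mathcal C$.

*Proof:* Let $\theta=\min\{\beta,R_{12}/\ell_1,R_{21}/\ell_2\}$. Use the lattice slot for a fraction $\theta$ of the MAC phase. Use ordinary MAC codes with powers $(p_1,p_2)$ for a fraction $\beta-\theta$, and with powers $(q_1,q_2)$ for the rest.

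The lattice code carries a part of $W_{ij}$ of rate $\theta\ell_i$. The remainder is merged with $W_{i\mathrm r}$ into a message of rate $x_i=u_i-\theta\ell_i$, which the relay decodes in full. The three slots offer a rectangle and two MAC pentagons for $(x_1,x_2)$. These are polymatroids, so their sum is given by
$$x_i\le\theta\rho_i+(\beta-\theta)C(p_i)+(1-\beta)C(q_i),$$
$$x_1+x_2\le\theta(\rho_1+\rho_2)+(\beta-\theta)C(p_1+p_2)+(1-\beta)C(q_1+q_2).$$
The individual constraints follow from (5) and $g_i\le C(p_i)$. If $\theta\ell_j=R_{ji}$ for some $j$, then $x_1+x_2=v_i-\theta\ell_i$, and the sum constraint follows from (4), (5) and $a_i\le C(p_1+p_2)$. Otherwise the hypothesis forces $\theta=\beta=1$, and the sum constraint is the sum of the individual ones.

The relay now holds $W_0$, consisting of the lattice function and the two remainders. It is one-to-one in each of $W_{12},W_{21}$ when the other is fixed. The relay broadcasts $W_0$ with a random Gaussian code. Source $\mathsf S_j$ has only $2^{nR_{ij}}$ candidate codewords, so it decodes reliably under (1). Averaging fixes the dithers and the codebooks. ∎

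Let $\mathcal R\subseteq\mathcal C$ be the set of tuples achieved by Theorem 2 or by the conventional MAC scheme.

#### 3) Near Optimality

Two lemmas compare $\mathcal R$ with the two outer bounds.

**Lemma 1.** For all channel parameters, $\mathbf r\in\overline{\mathcal C}$ implies $(\mathbf r-\frac14)^+\in\mathcal R$.

**Lemma 2.** There is an absolute constant $\kappa_2$ such that $\mathcal A(-\kappa_2\eta)\subseteq\mathcal R$ whenever $P_1$ is large.

They are proved in Appendices C and D, and lead to the main result.

**Theorem 3.** The following hold for the two-phase protocol.

(a) For all channel parameters and all $\mathbf r\in\overline{\mathcal C}$, and so for all $\mathbf r\in\mathcal C$, we have $(\mathbf r-\frac14)^+\in\mathcal R$.

(b) For every $0\le\gamma<\frac14$ there are a channel and a tuple $\mathbf r\in\overline{\mathcal C}$ with $(\mathbf r-\gamma)^+\notin\mathcal C$.

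(c) There are absolute constants $\kappa,P_0$ with the following property. For $P_2\ge P_1\ge P_0$, arbitrary $P_{\mathrm r1},P_{\mathrm r2}$, and $\epsilon=\kappa/\log\log P_1$,
$$\mathcal A(-\epsilon)\subseteq\mathcal R\subseteq\mathcal C\subseteq\mathcal A(\epsilon).$$
Moreover, $\mathbf r\in\mathcal C$ implies $(\mathbf r-2\epsilon)^+\in\mathcal R$.

*Proof:* Part (a) is Lemma 1.

For (b), take $P_2=P_1^2$, $P_{\mathrm r1}=P_{\mathrm r2}=P_1$ and $\mathbf r=(c_1,c_1,0,c_2-c_1)\in\overline{\mathcal C}$. If $(\mathbf r-\gamma)^+\in\mathcal C$, then (3) gives
$$c_2-2\gamma+\tfrac12(1-\gamma/c_1)\le c+O(\eta).$$
Since $c-c_2\to0$ as $P_1\to\infty$, this eventually fails.

For (c), take $\kappa=\max\{\kappa_1,\kappa_2\}$. The inclusions follow from Theorem 1 and Lemma 2. Let $\mathbf r\in\mathcal C$ and $\mathbf r'=(\mathbf r-2\epsilon)^+$. If an exchange rate of $\mathbf r'$ is zero, the conventional MAC scheme achieves $\mathbf r'$. Otherwise every left side in (2) has dropped by at least $2\epsilon$, so $\mathbf r'\in\mathcal A(-\epsilon)$. ∎

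*Remark 2:* If both $P_1$ and $P_2/P_1$ tend to infinity, the capacity region is described up to $o(1)$ by (1), $u_1\le c_1$ and (3) alone. To see sufficiency, let $\mathbf r$ satisfy these constraints with no error term. Take $\beta=\alpha$ and $p_i=q_i=P_i$. For $\alpha>0$, the choice $\sigma_i\propto2^{2R_{ij}/\alpha}$ gives (2b), and for $\alpha=0$ any choice does. Now multiply $\sigma_2$ by $P_2/(1+P_1+P_2)$ and increase $\sigma_1$ accordingly. This costs $O(P_1/P_2)$ in (2b) and ensures $a_1\ge c_1$, so (2a) holds for $i=1$. For $i=2$, use $u_2\le v_2$ and $c-c_2=O(P_1/P_2)$. Hence $\mathbf r\in\mathcal A(O(P_1/P_2))$.

## IV. Conclusion

For two-phase Gaussian two-way relaying with private messages for the relay, the worst-case gap between the capacity region and the outer bound of [1] is exactly a quarter of a bit per message. As both source powers grow, time sharing between unequal-power lattice codes and MAC codes achieves the whole capacity region up to a vanishing gap. The rate of convergence proved here is slow, and the exact region at finite SNR remains open.

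## Appendix

### A. Proof for Theorem 1

The proof uses the following lemma, which is established in Appendix B.

**Lemma 3.** Let $P_1$ be large and $n\ge1/\eta$. Let $(U_1,X_1)$, $(U_2,X_2)$ and $Z$ be independent, where $U_i$ takes finitely many values, $X_i\in\mathbb R^n$ is bounded, $\|X_1\|^2\le nP_1$, and $Z$ is standard Gaussian. Put $U=(U_1,U_2)$, $Y=X_1+X_2+Z$ and
$$Y_F=\Pi_F\big(X_1+X_2+\sqrt{\eta P_1}\,Z\big).$$
There are $\beta\in(0,1]$, a subspace $F$ of dimension $(1-\beta)n$, and $\sigma_1,\sigma_2>0$ summing to one, such that
$$I(X_1;Y|X_2,U)\le n\beta c_1,\tag{6}$$
$$I(X_j;Y|U)\ge I(X_j;Y_F|U)-\frac{n\beta}2\log\sigma_i-nO(\eta),\qquad i=1,2.\tag{7}$$

Consider codes with vanishing error probability, and let $U_i=W_{i\mathrm r}$. Up to $o(n)$ terms, which we omit, Fano's inequality gives
$$n(R_{1\mathrm r}+R_{2\mathrm r})\le I(U;Y),\qquad nR_{i\mathrm r}\le I(U_i;Y|U_j).$$
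The observation of $\mathsf S_j$ is generated from $Y$, so also
$$nR_{ij}\le I(W_{ij};Y|W_{ji},X_j,U)\le I(X_i;Y|X_j,U).$$
Together with (6), this proves (2c).

Since $h(Y|U)-h(Z)=I(X_j;Y|U)+I(X_i;Y|X_j,U)$, adding the bounds above gives
$$nv_i\le h(Y)-h(Z)-I(X_j;Y|U),\tag{8}$$
$$nu_i\le h(Y|U_j)-h(Z)-I(X_j;Y|U).\tag{9}$$
Since $I(U_i;Y|U_j)\le I(U_i;X_i+Z)$, we also have
$$nu_i\le h(X_i+Z)-h(Z).\tag{10}$$

Let $p_i$ and $q_i$ be the mean energies per dimension of $X_i$ in $F^\perp$ and in $F$, with $q_i=0$ if $\beta=1$. Then $\beta p_i+(1-\beta)q_i\le P_i$. We apply the Gaussian maximum entropy bound separately on $F^\perp$ and $F$, using the independence of $X_1$ and $X_2$. Then (7) and (8) give (2b), and (10) gives
$$u_i\le\beta C(p_i)+(1-\beta)C(q_i).$$

It remains to use (9). As $\eta P_1\ge1$, the vector $Y_F$ is distributed as $\Pi_FY$ plus independent noise. Hence
$$\begin{aligned}h(Y|U_j)&\le h(\Pi_{F^\perp}Y)+h(Y_F|U_j)\\&=h(\Pi_{F^\perp}Y)+h(Y_F|X_j)+I(X_j;Y_F|U_j)\\&\le h(\Pi_{F^\perp}Y)+h(Y_F|X_j)+I(X_j;Y_F|U).\end{aligned}$$
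The last step holds because $U_i$ is independent of $(U_j,X_j)$. When this and (7) are inserted in (9), the terms $I(X_j;Y_F|U)$ cancel. Using $P_1\le P_i$, we get
$$u_i\le\beta a_i+(1-\beta)C(q_i+\eta P_i)+O(\eta).$$

Finally, replace $(p_i,q_i)$ by $(p_i,\,q_i+\eta P_i)/(1+\eta)$. This is again an allocation, and each bound loses at most $\frac12\log(1+\eta)$. Thus (2) holds with $\epsilon=O(\eta)$. The constraints (1) hold because $\mathcal C\subseteq\overline{\mathcal C}$. A larger constant absorbs the $o(n)$ terms and the closure. ∎

### B. Proof for Lemma 3

In this appendix, informations and $c_1$ are in nats. We add noise in the directions in which the sum $X_1+X_2$ is still uncertain. The directions that receive little noise will form $F$.

**Step 1: Preliminaries.** Put $X_0=X_1+X_2$ and $U_0=U$. Let $N\sim\mathcal N(0,\Sigma)$ be independent noise with $\Sigma$ positive definite. For $k=0,1,2$, define
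$$\phi_k(\Sigma)=\tfrac1nI(X_k;X_k+N|U_k),\qquad\Gamma_k(\Sigma)=\mathbb E\operatorname{Cov}(X_k|X_k+N,U_k).$$
The score of $X_k+N$ given $U_k$ is $s_k=-\Sigma^{-1}\mathbb E[N|X_k+N,U_k]$. The Fisher matrix $J_k=\mathbb E s_ks_k^{\mathsf T}$ satisfies $\Gamma_k=\Sigma-\Sigma J_k\Sigma$, so $0\preceq\Gamma_k\preceq\Sigma$.

For $i=1,2$, we may also write $s_i=-\Sigma^{-1}\mathbb E[N|X_0+N,U,X_j]$. Therefore $s_0=\mathbb E[s_i|X_0+N,U]$, and
$$\mathbb E(s_i-s_0)(s_i-s_0)^{\mathsf T}=J_i-J_0\succeq0.\tag{11}$$

Let $H$ be the Hessian of the log-density of $X_0+N$ given $U$, evaluated at $X_0+N$. Then $\mathbb EH=-J_0$. Because the inputs are bounded, $H$ is bounded for each $\Sigma$, and $\phi_k,\Gamma_k,J_k$ are smooth in $\Sigma$. We use the following derivatives in a symmetric direction $D$ [12, Theorem 3 and Lemma 1], averaged over the conditioning:
$$\partial_D\phi_k=\tfrac1{2n}\operatorname{tr}D(J_k-\Sigma^{-1}),\qquad\partial_DJ_0=-\mathbb E[HDH].\tag{12}$$

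Set
$$\Delta_i(\Sigma)=\phi_0(\Sigma)-\phi_i(\Sigma)=\tfrac1nI(X_j;X_0+N|U).$$
This is nonnegative, and nonincreasing in $\Sigma$ by data processing.

Let $K=1/\eta$, and write $\mathrm{Id}$ for the identity matrix. If $\Delta_i(\mathrm{Id})>K$ for some $i$, the lemma holds with $\beta=1$, $F=\{0\}$ and $\sigma_i=e^{-2K}$. We may therefore assume
$$0\le\Delta_i(\Sigma)\le K\quad\text{for }\Sigma\succeq\mathrm{Id},\ i=1,2.\tag{13}$$

**Step 2: A Hessian inequality.** Let $\Sigma=\mathrm{Id}$ and $B=J_1+J_2-2J_0$. We claim that, for any independent pairs $(U_i,X_i)$ with bounded inputs,
$$\mathbb EH^2\succeq2J_0-J_0^2-2B.\tag{14}$$

Fix $\xi\in\mathbb R^n$, and let $\psi(N)=\mathbb E[\xi^{\mathsf T}s_0|N]$. Given $N$, the score $s_0$ is a function of the two independent pairs, while $s_i$ depends only on the $i$th pair. The Efron–Stein inequality, applied conditionally on $N$, and (11) give
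$$\mathbb E(\xi^{\mathsf T}s_0-\psi)^2\le\sum_{i=1}^2\mathbb E\operatorname{Var}(\xi^{\mathsf T}s_0|N,U_i,X_i)\le\sum_{i=1}^2\mathbb E\big(\xi^{\mathsf T}(s_0-s_i)\big)^2=\xi^{\mathsf T}B\xi .$$
Thus $\mathbb E\psi^2\ge\xi^{\mathsf T}(J_0-B)\xi$. Also $\mathbb E\psi=0$, $\nabla\psi=\mathbb E[H\xi|N]$ and $\mathbb E\nabla\psi=-J_0\xi$.

Let $\omega_m$ be the squared norm of the degree-$m$ Hermite component of $\psi$. Then $\omega_0=0$ and $\omega_1=\|\mathbb E\nabla\psi\|^2$. By Jensen's inequality,
$$\mathbb E\|H\xi\|^2\ge\mathbb E\|\nabla\psi\|^2=\sum_m m\,\omega_m\ge2\,\mathbb E\psi^2-\|J_0\xi\|^2 .$$
This proves (14).

**Step 3: Choice of a scale.** Let $L=\frac12\ln P_1$, $\Sigma_x=P_1e^{-2x}\mathrm{Id}$ and $f_k(x)=\phi_k(\Sigma_x)$. By (12), $0\le f_k'\le1$ on $\mathbb R$. The power constraint on $X_1$ and (13) give
$$f_0(x)\le x+1+K\le2x\qquad(\sqrt L\le x\le L).$$

Consider the ratios $b_m=f_0(2^{-m}L)/(2^{-m}L)$ for $0\le m\le\lceil1/(3\eta)\rceil$. For large $P_1$ all these arguments are at least $\sqrt L$, so $0\le b_m\le2$. The ratios therefore cannot increase by more than $6\eta$ at every step.

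Let $m$ be the first index with $b_{m+1}\le b_m+6\eta$. Put $b=b_m$ and $w=2^{-m-1}L$. Then $\sqrt L\le w\le L/2$ and $b_0\le b\le2$. Since $L\le c_1$, we obtain
$$\phi_1(\mathrm{Id})\le bc_1,\qquad f_0(w)\le(b+6\eta)w,\qquad f_0(2w)-f_0(w)\ge(b-6\eta)w.\tag{15}$$
Because $w$ is exponentially large in $1/\eta$, we have $Kw^{-1/4}=O(\eta)$.

**Step 4: Construction of the subspace.** Let $t=P_1e^{-2w}\ge1$, and solve
$$\dot\Sigma(\tau)=\Gamma_0(\Sigma(\tau)),\qquad\Sigma(0)=t\,\mathrm{Id}.$$
As $0\preceq\Gamma_0\preceq\Sigma$, the solution exists for all $\tau\ge0$ and is nondecreasing. The matrix $M=\Sigma^{-1/2}\Gamma_0\Sigma^{-1/2}$ has its eigenvalues in $[0,1]$. Along the solution,
$$\frac{d}{d\tau}\ln\det\Sigma=\operatorname{tr}M,\qquad n\frac{d\phi_0}{d\tau}=-\frac12\operatorname{tr}M^2,\tag{16}$$
$$\frac d{d\tau}\big[\operatorname{tr}M-4n(\Delta_1+\Delta_2)\big]\ge\operatorname{tr}(M^2-M^3).\tag{17}$$

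The identities (16) follow from the equation and (12). To check (17), apply a common invertible linear map to $X_1,X_2,N$. This preserves the equation, the informations and the spectrum of $M$, so we may assume $\Sigma=\mathrm{Id}$ at the time considered. Then $\dot\Sigma=M=\mathrm{Id}-J_0$. Differentiating $\operatorname{tr}M=n-\operatorname{tr}(\Sigma J_0)$ and using (12) and (14),
$$\frac d{d\tau}\operatorname{tr}M=\operatorname{tr}M(\mathbb EH^2-J_0)\ge\operatorname{tr}M(J_0-J_0^2)-2\operatorname{tr}MB .$$
Here $J_0-J_0^2=M-M^2$, and (12) gives $n\frac d{d\tau}(\Delta_1+\Delta_2)=-\frac12\operatorname{tr}MB$. This proves (17).

Let $T=w^{3/2}$. Integrating (16) and (17), and using (13),
$$\int_0^T\operatorname{tr}M^2\,d\tau\le2nf_0(w)\le4nw,\qquad\int_0^T\operatorname{tr}(M^2-M^3)\,d\tau\le n(1+8K).$$
By the first bound there is $\tau_*\le T$ with $\operatorname{tr}M(\tau_*)^2\le4nw^{-1/2}$. Consequently
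$$\operatorname{tr}M(\tau_*)\le2nw^{-1/4}=nO(\eta).\tag{18}$$
Put $\Sigma_*=\Sigma(\tau_*)$. By the second bound and the Cauchy–Schwarz inequality, taken over eigenvalues and time,
$$\int_0^T\operatorname{tr}(M-M^2)\,d\tau\le n\sqrt{(1+8K)T}=nw\,O(\eta).$$
Combining these estimates with (15) and (16) gives
$$\ln\det(\Sigma_*/t)=\int_0^{\tau_*}\operatorname{tr}M\,d\tau\le2nw\big(b+O(\eta)\big).$$

Let $\nu$ be the number of eigenvalues of $\Sigma_*$ above $\eta P_1$. Each contributes at least $2w+\ln\eta$ to the left side, and the others contribute nonnegative amounts. Hence $\nu\le n(b+O(\eta))$. Define
$$\beta n=\min\big\{n,\;1+\max\{\nu,\lceil bn\rceil\}\big\}.$$
Then $\beta>0$ and $\min\{1,b\}\le\beta\le b+O(\eta)$. Now (6) follows from (15) and $\phi_1(\mathrm{Id})\le c_1$.

Let $F$ be spanned by orthonormal eigenvectors for the $(1-\beta)n$ smallest eigenvalues of $\Sigma_*$. These eigenvalues are at most $\eta P_1$. So $Y_F$ is a degraded version of the observation with noise covariance $\Sigma_*$, and
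$$n\Delta_i(\Sigma_*)\ge I(X_j;Y_F|U).\tag{19}$$

**Step 5: The entropy gain.** Take any $\lambda_1,\lambda_2>0$ with sum one. All estimates below are uniform in this choice. Write $\sum_i\lambda_i\Delta_i=\Psi+\mu$, where
$$\Psi(\Sigma)=\phi_0(\Sigma)-\sum_i\lambda_i\phi_i(\lambda_i\Sigma),\qquad\mu(\Sigma)=\sum_i\lambda_i\big[\phi_i(\lambda_i\Sigma)-\phi_i(\Sigma)\big].$$

Split $N$ into independent parts $N_i$ with covariances $\lambda_i\Sigma$. The scores $\tilde s_i$ of $X_i+N_i$ given $U_i$ are independent and centered, and $s_0=\mathbb E[\lambda_1\tilde s_1+\lambda_2\tilde s_2|X_0+N,U]$. This gives the Stam–Blachman inequality [13] in the form
$$J_0(\Sigma)\preceq\lambda_1^2J_1(\lambda_1\Sigma)+\lambda_2^2J_2(\lambda_2\Sigma).$$
By (12), it says that $\Psi$ is nonincreasing in $\Sigma$.

Put $d_i=\Delta_i(\mathrm{Id})-\Delta_i(\Sigma_*)$. For $x\in[w,2w]$ we have $\mathrm{Id}\preceq\Sigma_x\preceq\Sigma_*$. Monotonicity of $\Delta_i$ and of $\Psi$ then gives
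$$\sum_i\lambda_id_i\ge\sum_i\lambda_i\big[\Delta_i(\Sigma_x)-\Delta_i(\Sigma_*)\big]\ge\mu(\Sigma_x)-\mu(\Sigma_*).\tag{20}$$

We first bound $\mu(\Sigma_*)$. For $0<z\le1$, degradedness and (11) give $\Gamma_i(z\Sigma_*)\preceq\Gamma_i(\Sigma_*)\preceq\Gamma_0(\Sigma_*)$. By (12) and (18),
$$\mu(\Sigma_*)=\sum_i\lambda_i\int_{\lambda_i}^1\frac{\operatorname{tr}\big(\Sigma_*^{-1}\Gamma_i(z\Sigma_*)\big)}{2nz^2}\,dz\le\frac{\operatorname{tr}M(\tau_*)}{2n}=O(\eta).$$

Next we average $\mu(\Sigma_x)$ over $x$. With $y_i=-\frac12\ln\lambda_i$, we have $\phi_i(\lambda_i\Sigma_x)=f_i(x+y_i)$. By (13) and (15), $f_i(2w)-f_i(w)\ge(b-6\eta)w-K$. Since $0\le f_i'\le1$,
$$\begin{aligned}\frac1w\int_w^{2w}\big[f_i(x+y_i)-f_i(x)\big]dx&=\frac1w\int_0^{y_i}\big[f_i(2w+y)-f_i(w+y)\big]dy\\&\ge y_i\Big(b-6\eta-\frac Kw\Big)-\frac{y_i^2}{2w}.\end{aligned}$$
Both $\lambda_iy_i$ and $\lambda_iy_i^2$ are bounded by absolute constants, and $b\ge\beta-O(\eta)$. Averaging (20) therefore yields
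$$\sum_i\lambda_i\Big(d_i+\frac\beta2\ln\lambda_i\Big)\ge-O(\eta).$$

Choose $\lambda_i=\sigma_i\propto e^{-2d_i/\beta}$. The two terms in parentheses are then equal, so each is at least $-O(\eta)$. Together with (19), this is (7). ∎

### C. Proof for Lemma 1

Let $\mathbf r'=(\mathbf r-\frac14)^+$, and use primes for the associated quantities. The tuple $\mathbf r'$ lies in $\overline{\mathcal C}$. By Section III-A we may assume $R_{12}',R_{21}'>0$, so that $u_i'\le c_i-\frac14$.

If $c_1+c_2-c\le\frac12$, then $u_1'+u_2'\le c$, and the conventional MAC scheme suffices. Otherwise $(P_1-1)(P_2-1)>2$, which forces $P_1>1$ and $P_2>1+\sqrt2$. Two cases remain.

*Case 1: Some private rate of $\mathbf r'$ is positive.* At least two terms of each $v_i$ have dropped by $\frac14$, so $v_i'\le c-\frac12$. Take $\beta=1$, $p_i=P_i$ and $\sigma_i=\frac12$. Then
$$g_1=\ell_1=\ell_2=\tfrac12\log(\tfrac12+P_1)\ge c_1-\tfrac14>0,\qquad g_2=a_1=a_2=c-\tfrac12 ,$$
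where we used $(1+P_1)/(\frac12+P_1)\le\frac43<\sqrt2$. Since $u_2'\le v_2'$, Theorem 2 applies.

*Case 2: Both private rates of $\mathbf r'$ vanish.* Now $u_i'=v_i'=R_{ij}'$. Take
$$p_1=\max\{P_1,\sqrt2\},\qquad\beta=P_1/p_1,\qquad q_1=0,\qquad p_2=q_2=P_2,$$
$$\sigma_1=\max\Big\{\frac{p_1}{p_1+P_2},\,1-\frac1{\sqrt2}\Big\}\le\frac12 .$$
Then $Q=p_1/\sigma_1$, $\ell_2\ge\ell_1$ and $g_2=a_2$. As $p_1\ge\sqrt2$ and $\sigma_1\ge1-1/\sqrt2$,
$$g_1=\ell_1=\tfrac12\log(\sigma_1+p_1)\ge C(p_1)-\tfrac14>0 .$$

The function $(C(x)-\frac14)/x$ increases on $(0,\sqrt2]$. Indeed, its derivative has the sign of $xC'(x)-C(x)+\frac14$, which is decreasing and exceeds $0.03$ at $\sqrt2$. Hence $\beta\ell_1\ge c_1-\frac14\ge R_{12}'$.

For the second source, either $\sigma_2=1/\sqrt2$, or $\sigma_2=P_2/(p_1+P_2)\ge\frac12$ and $a_2=\frac12\log(\sigma_2+P_2)$. In both cases $a_2\ge c_2-\frac14$, so
$$\beta g_2+(1-\beta)C(q_2)\ge c_2-\tfrac14\ge R_{21}' .$$
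The bounds on $v_i$ in (5) are at least as large as those on $u_i$. Thus Theorem 2 applies again. ∎

### D. Proof for Lemma 2

Let $\mathbf r\in\mathcal A(-\kappa_2\eta)$, and fix an allocation for which (2) holds. We modify it twice.

First, keep $\beta$ and set
$$\tilde\sigma_i=\frac{\sigma_i+\eta}{1+2\eta},\qquad\tilde p_i=\frac{p_i+\eta P_i}{1+2\eta},\qquad\tilde q_i=\frac{q_i+\eta P_i}{1+2\eta}.$$
The right sides of (2a) and (2b) fall by at most $\log(1+2\eta)$. We have $\tilde\sigma_i\ge\eta/2$ and $\tilde p_i\ge\eta P_i/2$, so
$$\tfrac12\log(\tilde\sigma_i+\tilde p_i)\ge C(\tilde p_i)-C(1/\tilde p_i)\ge C(\tilde p_i)-O(\eta).$$
By (4), the new allocation satisfies (5) with slack at least $\kappa_2\eta-O(\eta)$. With $k=\log(2/\eta)$, the same lower bounds give
$$\tilde\ell_i\ge c_1-k>0,\qquad\tilde g_i\ge c_i-k,\qquad\tilde a_i\ge c-k.\tag{21}$$

Second, let $\zeta=k/(c_1-k)$, which is exponentially small in $1/\eta$. Replace $\beta$ by $\tilde\beta=\min\{1,(1+\zeta)\beta\}$. The average power of $\mathsf S_i$ is then at most
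$$\frac{(1+\zeta)(1+\eta)}{1+2\eta}P_i\le P_i .$$
If $\tilde\beta<1$, then (2c) and (21) give
$$\min\{R_{12},R_{21}\}\le\beta c_1=\tilde\beta(c_1-k)\le\tilde\beta\min\{\tilde\ell_1,\tilde\ell_2\}.$$
So the last hypothesis of Theorem 2 holds whether or not $\tilde\beta=1$.

It remains to bound the effect of this change on (5). Let $x=\tilde\beta-\beta\le\min\{\zeta,1-\beta\}$, and suppose $x>0$. Then $\tilde q_i\le P_i/x$, so
$$C(\tilde q_i)\le c_i+\tfrac12\log\tfrac1x,\qquad C(\tilde q_1+\tilde q_2)\le c+\tfrac12\log\tfrac1x .$$
By (21), each right side of (5) falls by at most $x(k+\frac12\log\frac1x)=O(\eta)$. For a sufficiently large absolute constant $\kappa_2$, (5) still holds, and $\mathbf r\in\mathcal R$. ∎
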